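# A Sharp Computational Threshold for Linear Inverse Problems with Latent Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a pre-trained *latent* diffusion model can be guaranteed to solve a linear inverse problem in polynomial time. The answer depends on the Lipschitz constant $\kappa$ of the encode–decode map. For inpainting, iterating the gluing step of PSLD recovers the image when the mask hides less than a $1/\kappa^2$ fraction of the signal energy. Beyond that fraction, assuming the hardness of Learning Parity with Noise (LPN), no efficient algorithm succeeds in general. This holds even if the solution is unique and the algorithm has all network weights and exact latent scores. For $\kappa>\sqrt2$, we also find the best efficiently attainable error for every linear operator and noise level. For denoising it is $(1-\kappa^{-2})\sigma^2$ per pixel, on distributions that a pixel-space diffusion model denoises almost perfectly.

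## 1 Introduction

We consider the recovery of an image $x\in\mathbb R^d$ from measurements $y=Ax+\sigma\xi$, with a Latent Diffusion Model (LDM) [1] as the prior. An LDM supplies an encoder, a decoder, and the scores of a distribution on a $k$-dimensional latent space. The hope is that these three components suffice for any linear inverse problem, at a measurement cost governed by $k$ rather than $d$.

Rout et al. [2] introduced PSLD, which adds a *gluing* objective to diffusion posterior sampling [3]. The observed pixels are pasted onto the decoded estimate, and the result is encoded again. They asked whether an LDM provably solves every inverse problem that has a unique solution, and proved that it does for inpainting with a linear autoencoder. Later solvers also re-encode a data-consistent image [4, 5], and recent analysis still relies on linear autoencoders [6].

For nonlinear decoders, about $k$ random measurements determine the image, up to logarithmic factors [7]. Efficient recovery is known under further hypotheses, such as random weights [8] or a projection onto the range of the decoder [9, 10]. The closest positive results are the contraction arguments for Lipschitz plug-and-play priors [11, 12]. These give sufficient conditions for particular iterations, and leave open whether another algorithm does better.

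On the negative side, inverting a generator is NP-hard in the worst case [13]. Gupta et al. [14] showed that one-way functions make posterior sampling hard for a pixel-space diffusion model paired with a specially chosen operator. Montanari and Vu [15] gave an easily sampled distribution that is conjecturally hard to denoise. None of these results gives the solver a stable encoder or locates the point where hardness begins.

In this paper, we locate that point. The main ingredient is an error-correcting code that anyone can decode up to a prescribed radius, and that nobody can decode efficiently just beyond it. Its codewords have short descriptions, so they can be the images of an LDM.

**The contributions of this paper are:**

(i) We prove that latent inpainting has a sharp threshold at masked fraction $1/\kappa^2$, for every $\kappa>1$. The hard model is chosen before the mask. Under LPN, this answers the question of [2] negatively for nonlinear autoencoders.

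(ii) We give matching upper and lower bounds on the efficiently attainable error for every operator and noise level, when $\kappa>\sqrt2$. Iterated gluing is minimax optimal among all efficient solvers, including those that first fine-tune on samples from the model.

(iii) We separate latent from pixel-space diffusion. A stable LDM with exact scores cannot in general be converted efficiently into a pixel-space diffusion model.

## 2 Background and Method

**Notation.** Norms are Euclidean unless marked otherwise, $\xi$ is a standard Gaussian vector, and $t_+=\max(t,0)$. Asymptotic statements are for $d\to\infty$.

An *exact LDM* consists of a distribution $p$ on $\mathbb R^d$, an encoder $\mathcal E:\mathbb R^d\to\mathbb R^k$ and a decoder $\mathcal D:\mathbb R^k\to\mathbb R^d$, with $\mathcal D(\mathcal E(x))=x$ on the support of $p$. It also provides the exact scores of the latent law $\mathcal E\sharp p$ at all noise levels. For a pixel selector $A$, the gluing objective of [2] is
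$$\big\|z-\mathcal E\big(A^Ty+(I-A^TA)\mathcal D(z)\big)\big\|^2. \tag{1}$$

### 2.1 Method

We use the fixed-point iteration of (1), with a Wiener filter in place of $A^T$ to allow for noise. A step of this form also appears in [5]. For $\tau>0$, define
$$W=\tau A^T(\tau AA^T+\sigma^2I)^{-1},\qquad \Gamma=I-WA,\qquad \rho(\tau)=\tfrac1d\operatorname{tr}\Gamma .$$
When $\sigma=0$, take $W$ to be the pseudoinverse of $A$.

> **Algorithm 1 (Iterated gluing).** Start from any $z_0$. For $t=0,1,\dots,T$, set
> $$\hat x_t=\mathcal D(z_t)+W\big(y-A\mathcal D(z_t)\big),\qquad z_{t+1}=\mathcal E(\hat x_t).$$
> Return $\hat x_T$.

For $\sigma>0$ we have $\Gamma=(I+\tau A^TA/\sigma^2)^{-1}$. Thus $\rho(\tau)$ is the fraction of the energy of white noise of variance $\tau$ that the measurements leave unexplained. For $\sigma=0$, it equals $1-\operatorname{rank}(A)/d$.

## 3 Theoretical Results

We show that Algorithm 1 succeeds when $\kappa^2\rho(\tau)<1$, and that every efficient solver can be made to fail when $\kappa^2\rho(\tau)>1$. Proofs are in Appendix A.

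### 3.1 Problem Setup

Let $V$ be the set of nonzero differences $\mathcal D(z)-\mathcal D(z')$, normalized to unit length.

**Assumption 3.1 (Stability).** The map $\mathcal D\circ\mathcal E$ is $\kappa$-Lipschitz.

**Assumption 3.2 (Regularity).** For a parameter $\delta\in(0,1)$:

(a) $\mathbb E\sup_{v\in V}\langle\xi,v\rangle\le\delta\sqrt d$.

(b) For every $\lambda\ge0$ and $v\in V$, we have $\big|\|\Pi_\lambda v\|^2-\operatorname{rank}(\Pi_\lambda)/d\big|\le\delta$. Here $\Pi_\lambda$ projects onto the eigenvectors of $A^TA$ with eigenvalue at most $\lambda$.

Part (a) says that the range of the decoder is low-dimensional. Part (b) is a restricted isometry condition, and it is vacuous for denoising. For a mask hiding a fraction $\rho$ of the pixels, it says that a fraction $\rho\pm\delta$ of the energy of every difference is hidden. The image is then uniquely determined whenever $\rho+\delta<1$.

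An *efficient solver* is a randomized polynomial-size circuit family that receives $y$, $A$, $\sigma$ and the full description of the model. Real numbers are randomly rounded to polynomially many bits, and we suppress the resulting exponentially small errors. The lower bounds use LPN in its syndrome decoding form [16, 17].

**Assumption 3.3 (LPN).** Fix any $\eta\in(0,1/10)$. Let $H\in\mathbb F_2^{M\times2M}$ be uniform, and let $e$ be uniform among vectors of weight $\lfloor2\eta M\rfloor$. Every polynomial-size circuit family computes $e$ from $(H,He)$ with probability $o(1)$.

Call an LDM *explicit* if $\mathcal E$ and $\mathcal D$ are ReLU networks of polynomial size and the latent law is uniform on $\{\pm1\}^{k_0}\times\{0\}^{k-k_0}$. Its scores have a closed form. At noise variance $t$, they are $(\tanh(z_i/t)-z_i)/t$ in the first $k_0$ coordinates and $-z_i/t$ in the others.

Our question is: *what is the smallest error that an efficient solver can guarantee for all stable, regular LDMs?*

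### 3.2 Recovery Below the Threshold

**Theorem 3.4 (Recovery by Gluing).** *Suppose an exact LDM satisfies Assumptions 3.1 and 3.2, and $q:=\kappa^2(\rho(\tau)+4\delta)<1$. For every $x$ in the support of $p$, with probability at least $1-2e^{-\delta^2d/2}$,*
$$\|\hat x_T-x\|^2\le\kappa^{-2}\max\big\{\tau d,\ q^T\|\mathcal D(z_0)-x\|^2\big\}\qquad\text{for all }T.$$
*If $\sigma=0$, the bound holds deterministically and without the term $\tau d$.*

The noiseless case is a contraction argument of the kind used in [11, 12], and it needs only $\kappa\sup_{v\in V}\|\Gamma v\|<1$. In the linear model of [2], $\mathcal D=S$ and $\mathcal E=S^T$ with $S^TS=I$. Then $\kappa=1$, and the condition is exactly their assumption $(AS)^T(AS)\succ0$.

### 3.3 Hardness Above the Threshold

We begin with inpainting, the setting analyzed in [2].

**Theorem 3.5 (Inpainting).** *Suppose Assumption 3.3 holds, and fix $\kappa>1$ and $\delta\in(0,1)$. There is a random model, chosen without reference to any mask, with the following properties. Take any sequence of noiseless masks hiding a fraction $\rho\ge\kappa^{-2}+\delta$ of the pixels.*

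1. *With probability $1-o(1)$, the model is an exact, explicit LDM with $k\le\delta d$ that satisfies Assumptions 3.1 and 3.2.*
2. *For $x\sim p$, every efficient solver has $\Pr\big[\|\hat x-x\|^2\le\kappa^{-2}\|x\|^2\big]=o(1)$.*

This covers random masks, boxes, stripes and subsampling. Leaving the hidden pixels blank gives error about $\rho\|x\|^2$. Just above the threshold, therefore, no efficient solver does appreciably better than returning its input.

**Theorem 3.6 (General Linear Inverse Problems).** *Suppose Assumption 3.3 holds. Fix $\delta\in(0,1)$ and $\kappa>\sqrt2$; if $\sigma=0$, any $\kappa>1$ is allowed. For any sequence $(A,\sigma,\tau)$ with $\rho(\tau)\ge\kappa^{-2}+\delta$, there is a random model with the following properties.*

1. *With probability $1-o(1)$, it is an exact, explicit LDM with $k\le\delta d$ that satisfies Assumptions 3.1 and 3.2.*
2. *For $x\sim p$, every efficient solver has $\Pr\big[\|\hat x-x\|^2\le\kappa^{-2}\tau d\big]=o(1)$.*
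3. *If also $\rho(\tau)\le1-2\delta$, then on the event in part 1, maximum likelihood returns $x$ exactly with probability $1-e^{-\Omega(d)}$.*

Suppose $\tau^*$ solves $\kappa^2\rho(\tau^*)=1$. Letting $d\to\infty$ and then $\delta\to0$, Theorems 3.4 and 3.6 give
$$\boxed{\ \text{best per-pixel squared error that an efficient solver can guarantee}=\tau^*/\kappa^2.\ }$$

The difficulty in the lower bounds is that a stable encoder is a public decoding algorithm: it extracts information about $x$ from every point within distance $\|x\|/\kappa$. Hardness must begin immediately outside that radius. Wiretap codes [18] have such a sharp transition, but they consume fresh randomness, which would have to be stored in the latent vector. We derive that randomness from the secret itself, and show that this circular construction remains secure under LPN.

The theorems have three consequences.

**Posterior sampling is hard.** In part 3 the posterior concentrates on $x$. By part 2, no efficient solver approximates it in total variation.

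**The ambient dimension returns.** Guaranteed efficient recovery needs about $(1-\kappa^{-2})d$ measurements, however small the constant $k/d$ is.

**Latent scores do not move the threshold.** Algorithm 1 never uses them, and the lower bounds grant them exactly.

## 4 Evaluation on Standard Inverse Problems

The table evaluates the threshold on the tasks considered in [2]. The masked fraction is $f$, and the noisy rows assume $\kappa>\sqrt2$.

| Task | $\rho(\tau)$ | Optimal efficient error per pixel |
|---|---|---|
| Denoising | $\frac{\sigma^2}{\sigma^2+\tau}$ | $(1-\kappa^{-2})\sigma^2$ |
| Inpainting, destriping | $f$ | $0$ if $\kappa^2f<1$ |
| Noisy inpainting | $f+\frac{(1-f)\sigma^2}{\sigma^2+\tau}$ | $\frac{(1-\kappa^{-2})\sigma^2}{1-\kappa^2f}$ if $\kappa^2f<1$ |
| Noiseless super-resolution or compressed sensing, rank $m$ | $1-m/d$ | $0$ if $m/d>1-\kappa^{-2}$ |
| Deblurring, transfer function $\hat a$ | $\frac1d\sum_\omega\frac{\sigma^2}{\sigma^2+\tau\lvert\hat a(\omega)\rvert^2}$ | $\tau^*/\kappa^2$ |

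When an inequality in the last column is strictly reversed, Theorem 3.6 applies to every $\tau$, so no finite guarantee is possible.

The denoising row separates the two kinds of diffusion model. Suppose a pixel-space model of the hard distribution has score $\hat s$ with mean squared error $\epsilon^2$ at noise level $\sigma$. By Tweedie's formula and part 3, the estimate $y+\sigma^2\hat s(y)$ has total mean squared error $\sigma^4\epsilon^2+\sigma^2e^{-\Omega(d)}$. By part 2, no efficient procedure can turn the LDM into a pixel-space model with $\epsilon^2=o(d/\sigma^2)$.

## 5 Conclusion

For linear autoencoders, an inverse problem can be solved efficiently as soon as its solution is unique. We have shown that this fails for every $\kappa>1$. Efficient recovery stops at $\kappa^2\rho=1$, and gluing reaches that boundary. Any guarantee beyond it needs an assumption other than stability, regularity and accurate latent scores.

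**Limitations.** The lower bounds are conditional on LPN. They concern typical images of specially constructed models, and do not show that any particular trained model is hard. The hard latent law is uniform on a cube rather than Gaussian. In Theorem 3.6, unlike Theorem 3.5, the model depends on the operator. We do not prove the noisy lower bound for $1<\kappa\le\sqrt2$.

## A Technical Proofs

### A.1 Proof of Theorem 3.4

Let $v_t=\mathcal D(z_t)-x$. Since $x$ is in the range of $\mathcal D$, this is a multiple of an element of $V$. The vector $W(y-Ax)$ is Gaussian with covariance $\tau K^2$, where $K=(\Gamma-\Gamma^2)^{1/2}$ has norm at most $1/2$. We may therefore write
$$\hat x_t-x=\Gamma v_t+\sqrt\tau K\xi .$$

Put $\rho_2=\operatorname{tr}(\Gamma^2)/d$. In the identity $\Gamma^2=\int_0^1\mathbf 1[\Gamma^2>u]\,du$, each projector is zero or one of the $\Pi_\lambda$. Assumption 3.2(b) then gives $\|\Gamma v_t\|^2\le(\rho_2+\delta)\|v_t\|^2$.

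Both $\|K\xi\|$ and $\sup_{v\in V}\langle v,\Gamma K\xi\rangle$ are $\frac12$-Lipschitz in $\xi$. The first has mean at most $\sqrt{(\rho-\rho_2)d}\le\sqrt d/2$. The second has mean at most $\delta\sqrt d/2$, by Assumption 3.2(a) and the Sudakov–Fernique inequality. With probability at least $1-2e^{-\delta^2d/2}$, neither exceeds its mean by more than $\delta\sqrt d/2$. On that event, for all $t$,
$$\begin{aligned}\|\hat x_t-x\|^2&\le(\rho_2+\delta)\|v_t\|^2+2\delta\|v_t\|\sqrt{\tau d}+(\rho-\rho_2+\delta)\tau d\\&\le(\rho+4\delta)\max\{\|v_t\|^2,\tau d\}.\end{aligned}$$
Stability gives $\|v_{t+1}\|\le\kappa\|\hat x_t-x\|$, and the theorem follows by induction. If $\sigma=0$, then $K=0$ and all terms involving $\tau$ vanish. $\square$

### A.2 A Publicly Decodable Code with a Sharp Radius

A codeword has $J=nG$ *slots*, split into $n$ groups of size $G=\Theta(\log d)$. Each slot holds a *label* $c\in\mathbb F_2^w$ and an *index* $i\in\mathbb F_2^a$. It will occupy a constant number of pixels, so $J=\Theta(d)$. We assume the groups fill all $d$ pixels. Otherwise we pad with $O(\log d)$ zero pixels, which changes normalized quantities by $o(1)$.

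For a channel $Q(\cdot\mid c,i)$, let $Q_c$ be its output law when $i$ is uniform. Define its *leakage* as $1-\int\min_cQ_c$. Our channels have constant size and are built from discrete and Gaussian laws, so all their conditional laws can be sampled efficiently.

**Lemma A.1.** *Fix $0<\zeta<\theta<1$ and an integer $\ell\ge1$. There is a $w$ such that the following holds for all fixed $a\ge1$ and $\varepsilon\in(0,1)$. For some $k_0\le\varepsilon J$, an efficiently samplable public key assigns efficiently computable labels $c_j(s)$ and indices $i_j(s)$ to every seed $s\in\{\pm1\}^{k_0}$, with these properties.*

(i) *Independence. For $s\ne s'$, conditionally on all labels, the $2J$ indices $i_j(s),i_j(s')$ are independent and uniform.*

(ii) *Search. Given sets $X_j$ of at most $\ell$ labels each, one can efficiently list all seeds $s$ for which at least $\zeta n$ groups contain at least $\theta G$ slots with $c_j(s)\in X_j$. In particular, the list contains every $s$ with $c_j(s)\in X_j$ in at least $(\theta+\zeta)J$ slots.*

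(iii) *Secrecy. Suppose Assumption 3.3 holds and $Q$ has leakage at most $\theta-\zeta$. Draw $s$ uniformly, and draw $y_j\sim Q(\cdot\mid c_j(s),i_j(s))$ independently. Given the key and $(y_j)$, any efficient algorithm outputs a list containing $s$ with probability $o(1)$.*

The proof uses the linearity behind the circular security of LPN [19]. The passage to nonlinear channels is in the spirit of [20]. We also use two coding results.

- Given $N$ points in $\mathbb F^2$, all polynomials of degree at most $\Delta$ through more than $\sqrt{\Delta N}$ of them can be listed in time polynomial in $N$ and $|\mathbb F|$ [21].
- For every $\gamma>0$ there is an $\eta_0>0$ such that, for all large $N$, some binary matrix $P$ with $N$ columns and at most $\gamma N$ rows allows every $e$ of weight at most $\eta_0N$ to be recovered efficiently from $Pe$ [22].

*Proof.* **Step 1: the inner code.** Set
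$$t=\lceil\log_2d\rceil,\quad G=\lceil16/\zeta^2\rceil t,\quad w=\lceil4(2+\log_2\ell)/\zeta\rceil,\quad r=\lfloor(\theta-\zeta/2)wG\rfloor .$$
We claim that some linear map $C:\mathbb F_2^t\times\mathbb F_2^r\to(\mathbb F_2^w)^G$ has the following two properties.

(C1) The map $C(0,\cdot)$ is surjective onto any set of at most $(\theta-3\zeta/4)G$ slots.

(C2) For any sets $X_1,\dots,X_G$ of size $\ell$, at most $L=2^{L_0}$ messages have their symbol in $X_j$ in at least $\theta G$ slots. Here $L_0=\lceil4(\ell+1)/\zeta\rceil$.

Choose $C$ uniformly at random. Property (C1) fails with probability at most $2^G2^{1-\zeta wG/4}\le2^{1-G}$.

For (C2) we argue as in [23]. A nonzero message has the stated agreement with probability at most $2^G(\ell2^{-w})^{\theta G}$. Multiplied by the number $2^{t+r}$ of messages, this is at most $2^{-\zeta wG/4}$. Linearly independent messages have independent images. Hence the probability that some choice of sets admits $L_0$ linearly independent such messages is at most $2^{w\ell G-L_0\zeta wG/4}\le2^{-wG}$. Outside this event, the agreeing messages span fewer than $L_0$ dimensions. Fix a $C$ with both properties.

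**Step 2: the key.** Let $M=(w+a2^w)J$ and $\Delta=\lfloor\zeta^2n/(2L)\rfloor$. Since $t\Delta=\Omega(M)$, we can take $P$ as above with $2M$ columns and at most $t\Delta$ rows. Choose a constant $\eta<\min(\eta_0,1/10)$ so small that
$$k_0:=\Big\lfloor\log_2\binom{2M}{\lfloor2\eta M\rfloor}\Big\rfloor\le\varepsilon J.$$
Identify the seeds with the lexicographically first $2^{k_0}$ vectors $e$ of weight $\lfloor2\eta M\rfloor$. This identification is efficient in both directions and covers at least half of those vectors.

Read $Pe$ as the coefficients of a polynomial $f_e$ of degree less than $\Delta$ over $\mathbb F_{2^t}$. Fix distinct field elements $\omega_1,\dots,\omega_n$. The key consists of independent uniform matrices $R_g\in\mathbb F_2^{r\times2M}$ and $S_{j,c}\in\mathbb F_2^{a\times2M}$, and offsets $o_{j,c}\in\mathbb F_2^a$. Define
$$(c_j)_{j\in\text{group }g}=C\big(f_e(\omega_g),R_ge\big),\qquad i_j=S_{j,c_j}e+o_{j,c_j}.$$
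Each label is linear in $e$, and we write $c_j=C_je$.

Part (i) follows from the pairwise independence of random affine maps.

For (ii), enumerate the $2^{t+r}=\operatorname{poly}(d)$ messages in each group. By (C2), at most $L$ candidates for $f_e(\omega_g)$ remain. Since $\zeta n>\sqrt{\Delta nL}$, list decoding finds $f_e$. This gives $Pe$, and hence $e$.

**Step 3: secrecy.** Given an LPN instance $(H,He)$, we simulate the key and the channel outputs. Split the rows of $H$ into blocks $H_j$ of $w$ rows and $H_{j,c}$ of $a$ rows. If $\lambda$ is the leakage, we can write
$$Q_c=(1-\lambda)Q^\circ+\lambda Q_c',$$
where $Q^\circ$ and $Q'_c$ are probability laws and $Q^\circ$ does not depend on $c$. Proceed as follows.

1. Mark each slot *open* independently with probability $\lambda$. Abort if some group has more than $(\theta-3\zeta/4)G$ open slots. By Hoeffding's inequality, this has probability at most $ne^{-\zeta^2G/8}\le1/d$.
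2. Sample each $R_g$ uniformly subject to $C_j=H_j$ for all open $j$ in its group. This is possible by (C1). Since the $H_j$ are uniform, the $R_g$ are uniform whatever the marks are. We now know $c_j=H_je$ for every open slot.
3. Draw $y_j\sim Q'_{c_j}$ for open slots, and $y_j\sim Q^\circ$ for the others.
4. For every slot $j$ and *every* label $c$, draw $\iota_{j,c}$ from the conditional law of the index given label $c$ and output $y_j$ (arbitrarily if that law is undefined). Draw a uniform $\Lambda_{j,c}\in\mathbb F_2^{a\times w}$, and set
$$S_{j,c}=H_{j,c}+\Lambda_{j,c}C_j,\qquad o_{j,c}=H_{j,c}e+\iota_{j,c}+\Lambda_{j,c}c .$$

These steps use only $(H,He)$. For the analysis, imagine that after an abort we continue with fresh uniform $R_g$ and the true labels. This changes the output law by at most $1/d$.

Condition on $e$ and the $R_g$. Averaging over the marks, the $y_j$ are independent with laws $Q_{c_j}$. The $S_{j,c}$ are uniform and independent of $(y,\iota,\Lambda)$, because the $H_{j,c}$ are. Finally,
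$$S_{j,c}e+o_{j,c}=\iota_{j,c}+\Lambda_{j,c}(c_j+c).$$
For $c=c_j$ this equals $\iota_{j,c_j}$, which has the correct joint law with $y_j$. For $c\ne c_j$ it is uniform and independent of the other values and of $y$. The offsets are determined by these values and the matrices. So the simulated key and outputs have exactly the real distribution.

With probability at least $1/2$, the LPN secret is a seed, and it is then uniform among seeds. If the algorithm lists it, we identify it by its syndrome, which another seed shares with probability at most $2^{k_0-M}$. Assumption 3.3 now gives (iii). $\square$

### A.3 Two Auxiliary Facts

The first fact turns a search procedure into an exact ReLU network. The median device is borrowed from [24].

**Lemma A.2.** *Let $F(x)=\sum_{s\in\{\pm1\}^{k_0}}f(x,s)$ on a polynomially bounded subset of $\mathbb R^m$, and fix $\gamma>0$. Suppose a polynomial-size ReLU network computes $f$. Suppose also that a polynomial-size Boolean circuit, given any $x'\in\gamma\mathbb Z^m$ with $\|x'-x\|_\infty\le\gamma$, outputs a list containing every $s$ with $f(x,s)\ne0$. Then one can efficiently build a polynomial-size ReLU network that computes $F$ exactly.*

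*Proof.* ReLU networks can sort, multiply a bounded number by a bit, and simulate Boolean circuits on grid inputs.

Take $2m+1$ continuous staircase functions that round to $\gamma\mathbb Z$ with error at most $\gamma$, except on linear ramps of width $\gamma/(2m+1)$. Shift the ramps so that those of different staircases are disjoint. Each coordinate of $x$ lies on a ramp of at most one staircase. Hence at least $m+1$ staircases send $x$ to a valid grid point.

For each staircase, simulate the circuit, remove duplicates, and add up $f(x,s)$ over the list. At least $m+1$ of the results equal $F(x)$, and so does their coordinatewise median. $\square$

The second fact bounds Gaussian width. Suppose every $v\in V$ is a combination of at most $m$ out of $2^{k_0}$ fixed unit vectors, and the Gram matrix of those $m$ is at least $I/2$. The coefficients then have $\ell_1$ norm at most $\sqrt{2m}$. The Gaussian maximal inequality gives
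$$\mathbb E\sup_{v\in V}\langle\xi,v\rangle\le2\sqrt{m(k_0+1)}. \tag{2}$$

Both constructions below use the ramp $h(t)=\min\{1,(t-\nu)_+/(1-\nu)\}$, for a small constant $\nu>0$.

### A.4 Proof of Theorem 3.5

**Parameters.** We may assume $\kappa^{-2}+\delta\le1$. Put
$$\zeta=\delta/5,\qquad\alpha=\kappa^{-2}+\zeta,\qquad\theta=1-\alpha-\zeta\ge3\zeta.$$
Choose $\nu$ with $\kappa^2\alpha(1-\nu)^4>1$. Let $m_1=\lceil(1+1/\nu)/(1-\alpha)\rceil$ and $m_2=\lceil m_1/\nu\rceil+1$. Choose $\mu>0$ with
$$\mu\le\frac{\delta}{10m_2^2},\qquad(1+2m_1\mu/\alpha)^2\le\kappa^2\alpha(1-\nu)^4. \tag{3}$$
Apply Lemma A.1 with $\ell=2m_2$. Then take $a$ sufficiently large, and finally $\varepsilon$ sufficiently small.

**Images.** Give each slot a patch of pixels indexed by $\mathbb F_2^w\times\mathbb F_2^a$. Identify the union of the patches with $[d]$ through a uniformly random public bijection. The image $u_s$ has a single $1$, called a spike, at position $(c_j(s),i_j(s))$ of patch $j$, and is zero elsewhere. Let $p$ be uniform on these images.

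Call the first $\lceil\zeta n\rceil$ groups the *prefix*. Let $J_0$ be its number of patches, and let $u_s^0$ be the restriction of $u_s$ to it.

By Lemma A.1(i), conditionally on the labels, two images share their spike in different patches independently, each with probability at most $2^{-a}\le\mu/2$. Apply Hoeffding's inequality and a union bound over $4^{k_0}$ pairs. With probability $1-o(1)$,
$$\langle u_s,u_{s'}\rangle\le\mu J,\qquad\langle u^0_s,u^0_{s'}\rangle\le\mu J_0\qquad\text{for all }s\ne s'. \tag{4}$$
We work on this event.

**Encoder coefficients.** Let $\pi_m$ project each patch onto $\{v\ge0:\sum_iv_i\le m\}$. This map is $1$-Lipschitz, and a ReLU network computes it by sorting. Put $\tilde x=h(\pi_1x)$, coordinatewise. Define $\psi_s(x)$ as the mean of the $N=\lceil\alpha J\rceil$ *smallest* values of $\tilde x$ on the spikes of $u_s$. Then $\psi_s(u_s)=1$.

If $\psi_s(x)>0$, then more than $(1-\alpha)J$ spikes of $u_s$ lie in the support of $\tilde x$. In particular, (4) gives $\psi_s(u_{s'})=0$ for $s'\ne s$. The support has at most $J/\nu$ pixels. Fewer than $m_1$ coefficients can be nonzero, since otherwise the support would have size at least
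$$m_1(1-\alpha)J-m_1^2\mu J/2>J/\nu.$$

Each $\psi_s$ is a minimum of averages. So for any $x,x'$ there is a set $U_s$ of $N$ spikes of $u_s$ with
$$|\psi_s(x)-\psi_s(x')|\le N^{-1}\langle\mathbf 1_{U_s},|\tilde x-\tilde x'|\rangle .$$
At most $2m_1$ seeds contribute. By (4), the Gram matrix of their vectors $\mathbf 1_{U_s}$ has norm at most $N+2m_1\mu J$. Therefore
$$\sum_s|\psi_s(x)-\psi_s(x')|^2\le\frac{1+2m_1\mu/\alpha}{\alpha J(1-\nu)^2}\,\|x-x'\|^2. \tag{5}$$

**Decoder coefficients.** For a vector $z$ on the prefix, let $\chi_s(z)$ be $h$ applied to the minimum of $\pi_{m_1}z$ over the spikes of $u_s^0$. At most $m_1J_0/\nu$ entries of $\pi_{m_1}z$ exceed $\nu$. The same counting argument shows that fewer than $m_2$ of the $\chi_s(z)$ are nonzero.

Suppose $z=\sum_s\psi_s(x)u_s^0$. Then $\pi_{m_1}z=z$. Since $m_1\mu<1$, every seed has a prefix spike that no other seed in this sum shares. Hence $\chi_s(z)=h(\psi_s(x))$ for all $s$.

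**The autoencoder.** Let $F(z_1)=\sum_sh(\min_is_iz_{1,i})\,u_s^0$, so that $F(s)=u_s^0$. Write $\bar s(x)=\sum_s\psi_s(x)\,s$, and define
$$\mathcal E(x)=\Big(\bar s(x),\ \sum_s\psi_s(x)u^0_s-F(\bar s(x))\Big),\qquad\mathcal D(z_1,z_2)=\sum_s\chi_s\big(z_2+F(z_1)\big)\,u_s .$$
Then
$$\mathcal E(u_s)=(s,0),\qquad\mathcal D(\mathcal E(x))=\sum_sh(\psi_s(x))\,u_s.$$
So the model is exact, its latent law has the required form, and $k\le\varepsilon J+(\zeta+o(1))d\le\delta d$.

Any $2m_1$ images have a Gram matrix of norm at most $(1+2m_1\mu)J$, and $h$ is $(1-\nu)^{-1}$-Lipschitz. Together with (3) and (5), this shows that $\mathcal D\circ\mathcal E$ is $\kappa$-Lipschitz.

To obtain ReLU networks, apply Lemma A.2 to the projected inputs with $\gamma=\nu/4$. Let $X_j$ contain the labels of those pixels of patch $j$ whose rounded value exceeds $3\nu/4$. Their true values exceed $\nu/2$, so $|X_j|\le2m_1/\nu\le\ell$. If $\psi_s>0$, then $s$ agrees with these sets in at least $(1-\alpha)J=(\theta+\zeta)J$ slots. If $\chi_s>0$, it agrees with them on the whole prefix. In both cases Lemma A.1(ii) finds $s$. For $F$, the only candidate is the sign vector of $z_1$.

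**Regularity.** Every $v\in V$ is a combination of at most $2m_2$ images. So (2) gives Assumption 3.2(a) for small $\varepsilon$.

For part (b), fix a set of $fd$ pixels with coordinate projector $\Pi$. The bijection is uniform, so Hoeffding's inequality for sampling without replacement applies. Except with probability $2^{k_0+1}e^{-2\mu^2J}$, every image has $(f\pm\mu)J$ spikes in the set. For $v=\sum_s\lambda_su_s\in V$, (4) then gives
$$\|v\|^2=(1\pm2m_2\mu)J\|\lambda\|^2,\qquad\|\Pi v\|^2=(f\pm2m_2\mu)J\|\lambda\|^2 .$$
Hence $|\|\Pi v\|^2-f|\le\delta$. By a union bound, this holds simultaneously for any $d+1$ fixed sets of pixels. This proves part 1.

**Hardness.** Consider the following channel on one patch. It draws a set $\Omega$ that contains each pixel independently with probability $\alpha+3\zeta$. It outputs $\Omega$, together with the position of the spike if the spike lies outside $\Omega$.

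Let $f_c$ be the fraction of the pixels with label $c$ that lie in $\Omega$. The leakage is at most $1-\mathbb E\min_cf_c$. For large $a$, this is at most $1-\alpha-2\zeta=\theta-\zeta$. So Lemma A.1(iii) applies.

We turn the channel outputs into an inpainting instance. Since $\rho\ge\alpha+4\zeta$, the union of the sets $\Omega$ has size at most $\rho d$ with probability $1-o(1)$. Enlarge it uniformly at random to size $\rho d$. Then choose a uniform bijection with $[d]$ that carries it onto the given mask. The enlarged set is uniform and independent of the key and the seed, so the bijection is too. We can now compute the networks and all visible pixels, and run the solver.

If the solver returns $\hat x$ with $\|\hat x-u_s\|^2\le J/\kappa^2$, then (3) and (5) give $\psi_s(\hat x)\ge\nu$. The search above then lists $s$. By Lemma A.1(iii), this has probability $o(1)$. $\square$

### A.5 Proof of Theorem 3.6

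If $\sigma=0$, work in a basis of right singular vectors. Observing $Ax$ is then equivalent to observing a masked image, and the at most $d+1$ projectors $\Pi_\lambda$ are coordinate projectors. The model of Section A.4, scaled so that $\|u_s\|^2=\tau d$, proves parts 1 and 2. Part 3 follows from uniqueness.

From now on $\sigma>0$ and $\kappa>\sqrt2$. We need a Gaussian analogue of a patch.

**Lemma A.3.** *Let $0<\zeta<\varrho\le1$. There is an $\ell_0$ such that, for all $w$, all $\lambda>0$ and all large $b$, there are an integer $a$ and vectors $\phi(c,i)\in\mathbb R^b$, indexed by $\mathbb F_2^w\times\mathbb F_2^a$, with these properties.*

(i) *Each vector has norm $\sqrt b$, and $\sum_i\phi(c,i)=0$ for every $c$.*

(ii) *Every ball of radius $\sqrt{(\varrho-\zeta)b}$ contains vectors with at most $\ell_0$ distinct labels.*

(iii) *The channel $(c,i)\mapsto\sqrt{1-\varrho}\,\phi(c,i)+\sqrt\varrho\,\xi$ has leakage at most $\lambda$.*

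*Proof.* Put $r_j=\varrho-j\zeta/4$, and choose $a$ with $r_2^{-b/2}\le2^a<2r_2^{-b/2}$. For each label, take $2^{a-1}$ independent uniform points on the sphere of radius $\sqrt b$, together with their negatives. This gives (i).

For (ii), a volumetric net gives $e^{C_0b}$ balls of radius $\sqrt{r_3b}$ such that every ball of radius $\sqrt{r_4b}$ meeting the sphere lies inside one of them. Each of these meets the sphere in a cap of angular radius at most $\arcsin\sqrt{r_3}$, whose measure is at most $r_3^{(b-1)/2}$. A given label has a vector in this cap with probability at most $2^ar_3^{(b-1)/2}\le e^{-c_0b}$. The constants $C_0,c_0>0$ depend only on $\varrho$ and $\zeta$. Labels are independent, so (ii) fails with probability at most $e^{C_0b}(2^we^{-c_0b})^{\ell_0}$. This tends to zero for any $\ell_0>C_0/c_0$.

For (iii), we use the soft-covering argument of [25]. Let $f_x$ be the density of $y=\sqrt{1-\varrho}\,x+\sqrt\varrho\,\xi$ relative to $\mathcal N(0,I_b)$. For $x$ on the sphere,
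$$\log f_x(y)=\tfrac b2\log\tfrac1\varrho+\tfrac12\big(\|y\|^2-\|\xi\|^2\big)=\tfrac b2\log\tfrac1\varrho+O_{\mathbb P}(\sqrt b).$$
So truncating $f_x$ at $r_1^{-b/2}$ removes $o(1)$ of its mass. The average of $2^{a-1}$ independent truncated densities has expected squared $L^2$ distance at most $2^{1-a}r_1^{-b/2}=o(1)$ from its mean. The same holds for the negatives.

It follows that every $Q_c$ has expected total variation distance $o(1)$ from one common law. The leakage is at most the sum of these $2^w$ distances. So (ii) and (iii) hold together for large $b$. $\square$

**Bands.** Rescale so that $\tau=1$. Work in a basis of right singular vectors, ordered so that the eigenvalues of $\Gamma$ satisfy $\varrho_1\le\dots\le\varrho_d$. Observing $y$ is equivalent to observing $\sqrt{1-\varrho_i}\,x_i+\sqrt{\varrho_i}\,\xi_i$ for all $i$. Each such observation can be simulated from one with smaller $\varrho_i$, by scaling and adding noise.

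Let $B=\lceil10/\delta\rceil$, $\theta=1/B$ and $\zeta=1/(2B)$. Split the coordinates into $B$ consecutive bands of equal size. Let $\varrho^{(\beta)}$ be the smallest eigenvalue in band $\beta$, rounded down to a multiple of $1/B$. Then
$$\frac1B\sum_\beta\varrho^{(\beta)}\ge\rho(1)-\frac2B\ge\kappa^{-2}+\frac8B. \tag{6}$$
There are finitely many possible vectors $(\varrho^{(\beta)})$. By treating each on its own subsequence, we may assume this vector does not depend on $d$.

**Images.** Let $\ell_0$ work in Lemma A.3 for all positive $\varrho^{(\beta)}$. Obtain $w$ from Lemma A.1 with $\ell=B\ell_0$. Then choose a common $b$ and codebooks $\phi_\beta$ with leakage at most $\zeta/B$. If $\varrho^{(\beta)}=0$, use instead the two vectors $\pm(1,\dots,1)$ for every label, which has leakage zero.

The index of a slot is a tuple $(i^1,\dots,i^B)$. Slot $j$ occupies $b$ coordinates in each band, and in band $\beta$ the image $u_s$ equals $\phi_\beta(c_j(s),i_j^\beta(s))$ on those coordinates. Thus $d=JBb$ and $\|u_s\|^2=d$. Let $p$ be uniform on these images.

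Choose $\nu$ so that $\kappa_1=(1-\nu)^2\kappa$ satisfies $\kappa_1>\sqrt2$ and $\kappa_1^{-2}\le\kappa^{-2}+1/B$. Choose $0<\mu<\min\{\delta/10,\,1-2/\kappa_1^2\}$, and then take $\varepsilon$ sufficiently small.

By Lemmas A.1(i) and A.3(i), conditionally on the labels, the inner product of two images within a band is a sum of $J$ independent centered terms in $[-b,b]$. Hoeffding's inequality and a union bound give, with probability $1-o(1)$,
$$|\langle u_s,u_{s'}\rangle_{\text{band }\beta}|\le\mu d/B\qquad\text{for all }\beta\text{ and all }s\ne s'. \tag{7}$$

**Search.** We claim that, given any point $x'$, one can efficiently list all $s$ with
$$\|x'-u_s\|^2\le(\kappa^{-2}+2/B)\,d. \tag{8}$$
Put $c$ in $X_j$ if, in some band with $\varrho^{(\beta)}>0$, a vector with label $c$ lies within squared distance $(\varrho^{(\beta)}-\zeta)b$ of the corresponding piece of $x'$. Then $|X_j|\le\ell$.

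By (6), a slot with $c_j(s)\notin X_j$ contributes at least $(\kappa^{-2}+7/B)Bb$ to $\|x'-u_s\|^2$. Since $\kappa^{-2}+7/B\le1$, condition (8) forces $c_j(s)\in X_j$ in at least $5J/B\ge(\theta+\zeta)J$ slots. Lemma A.1(ii) proves the claim.

**The autoencoder.** Let $\|\cdot\|_*$ be a norm computed by a polynomial-size ReLU network, with
$$(1-\nu)\|v\|\le\|v\|_*\le\|v\|.$$
Such a norm is obtained by combining coordinates along a binary tree, using a polygonal approximation of the planar Euclidean norm at each node [26].

Let $\bar x$ be $x$ clipped to $[-\sqrt d,\sqrt d]^d$, and define
$$\mathcal E(x)=\sum_s\Big(1-\frac{(1-\nu)\kappa\|\bar x-u_s\|_*}{\sqrt d}\Big)_+s,\qquad\mathcal D(z)=\sum_sh\big(\min_is_iz_i\big)\,u_s .$$
The $s$-th term of $\mathcal E$ vanishes unless $\|\bar x-u_s\|\le\sqrt d/\kappa_1$. These balls are disjoint, because (7) gives $\|u_s-u_{s'}\|^2\ge2(1-\mu)d>4d/\kappa_1^2$. Hence $\mathcal E(u_s)=s$ and
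$$\mathcal D(\mathcal E(x))=\sum_s\big(1-\kappa\|\bar x-u_s\|_*/\sqrt d\big)_+\,u_s .$$
This map fixes every image. It is a finite sum of $\kappa$-Lipschitz maps with disjoint supports, so it is $\kappa$-Lipschitz.

Lemma A.2 realizes $\mathcal E$ as a ReLU network, since (8) leaves room for rounding. It also realizes $\mathcal D$, after clipping $z$ to $[-1,1]^{k_0}$, with the sign vector as the only candidate. The latent dimension is $k=k_0\le\varepsilon d$.

**Regularity.** Every $v\in V$ has the form $\lambda u_s-\lambda'u_{s'}$ with $s\ne s'$. So (2) gives Assumption 3.2(a) for small $\varepsilon$.

By (7), the energy of $v$ in each band is $(1\pm\mu)(\lambda^2+\lambda'^2)d/B$. Any $j$ bands therefore carry a fraction $j/B\pm3\mu$ of its energy. Each $\Pi_\lambda$ covers a run of whole bands and part of at most one more. So Assumption 3.2(b) holds with error $1/B+3\mu\le\delta$. This proves part 1.

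**Hardness.** Pass each slot through the product of the $B$ channels with parameters $\varrho^{(\beta)}$. The leakage of a product is at most the sum of the leakages, which is at most $\zeta=\theta-\zeta$. From the channel outputs we can simulate $y$, and from the key we can build the networks.

If a solver returns $\hat x$ with $\|\hat x-u_s\|^2\le d/\kappa^2$, then the search for (8) lists $s$. By Lemma A.1(iii), this has probability $o(1)$. This proves part 2.

**Identifiability.** Suppose $\rho(1)\le1-2\delta$, and let $v=u_s-u_{s'}$ with $s\ne s'$. By (7), $\|v\|^2\ge d$. We have $A^TA/\sigma^2\succeq I-\Gamma$. Applying Assumption 3.2(b) as in Section A.1 gives
$$\|Av\|^2/\sigma^2\ge(1-\rho(1)-\delta)\|v\|^2\ge\delta d.$$
So maximum likelihood over the images errs with probability at most $2^{k_0}e^{-\delta d/8}=e^{-\Omega(d)}$, for small $\varepsilon$. This proves part 3. $\square$
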